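# The Threshold Matters: Tight Norm Lower Bounds for Staircase Spurious Features in Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Boolean spurious features dataset of Qiu, Kuang and Goel uses two families of features: parities and threshold staircases. Its theory covers parities, and it relies on a subnetwork that becomes Bayes optimal on the spurious coordinates. We show that this theory cannot be extended to threshold staircases of growing odd degree $d$ for two-layer ReLU networks of polynomial weight norm, whatever their width. We also determine what replaces it. (1) Under the norm budget $d^\alpha$, the limiting optimal population loss has infinitely many plateaus, which we identify exactly. (2) Representing a threshold staircase exactly needs norm $2^{\Omega(d)}$, and we give a matching tradeoff between accuracy and log-norm. (3) For budgets past the first plateau, the optimal spurious subnetwork multiplies the core gradient by $\Theta(\sqrt{1-\lambda})$ in the limit, where $\lambda$ is the confounder strength. The factor for parities is $4\lambda(1-\lambda)$. (4) When both features are staircases, the path of norm-constrained population minimizers approaches the Bayes-optimal spurious predictor if and only if the core degree is superpolynomial in the spurious degree.

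## 1 Introduction

A common account of shortcut learning has two phases. A network first extracts all the information in a simple spurious feature, and it then learns the core feature from a weakened signal. Qiu, Kuang and Goel [1] make this account quantitative. If the spurious feature $f_s$ agrees with the label with probability $\lambda$, the first phase ends at the predictor $\log\frac{\lambda}{1-\lambda}\,f_s$ (their Lemma 2). This predictor multiplies the core gradient by $4\lambda(1-\lambda)$ (their Lemma 3). Later training is studied by assuming that each subnetwork is an exact multiple of its feature (their Assumption 1).

That analysis is carried out for parities. The same paper introduces *threshold staircase* functions, which it presents as easier than parities and closer to real data. The natural improvement is to extend the theory to them.

In this work we show that the extension fails for two-layer networks of polynomial norm. Such a network can get the *sign* of a threshold staircase right on every input, but it cannot respond with nearly constant *confidence*. For the latter task the staircase is much harder than the parity of the same degree. Our findings concern two-layer ReLU networks of unrestricted width and staircases of growing odd degree:

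- **Polynomial norm buys only a fixed-degree polynomial.** For odd $k$ and $\frac k2+1<\alpha<\frac k2+2$, the best network of norm $d^\alpha$ converges to a polynomial of degree at most $k$ in the normalized, unthresholded staircase. This holds for the square loss and for cross entropy with $\frac12<\lambda<1$. The Bayes-optimal spurious predictor stays a constant distance away.

- **A homogeneous response costs exponential norm.** For $C/\sqrt d\le\epsilon\le1/C$, the least norm that gives mean squared error $\epsilon$ is $\exp\Theta(\epsilon^{-2}\log(d\epsilon^2))$. Zero error needs norm $2^{\Omega(d)}$, whereas a parity needs $O(d)$.

- **The slowdown follows a square-root law.** For each budget above with $k\ge1$, the optimal spurious subnetwork multiplies the gradient of a core subnetwork with zero output by a factor tending to $\Theta_k(\sqrt{1-\lambda})$. With one more layer, a network of polynomial size attains $4\lambda(1-\lambda)$.

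- **A completed spurious phase needs a superpolynomial complexity gap.** Let both features be staircases, of degrees $s\le c$, and fix $\lambda$. The path of norm-constrained population minimizers approaches the Bayes-optimal spurious predictor if and only if $\log c/\log s\to\infty$. For parities, $c/s\to\infty$ suffices.

The norm lower bounds apply to any training algorithm. The last two findings describe minimizers, and we do not claim that SGD tracks them.

### 1.1 Related Work

**Theory of Boolean Spurious Features.** For the threshold staircase, [1] computes the Fourier coefficients of the $d$ prefix monomials, observing that the function is a majority of independent prefix parities. We start from that observation. Our obstruction comes from the remaining coefficients. LaBonte and Muthukumar [2] analyze SGD end to end for a strongly correlated linear spurious feature and an XOR core feature. Both of those features have exact representations of constant size.

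**Learning Staircases.** Unthresholded staircases have been studied for deep networks [3] and, on a constant number of relevant coordinates, for two-layer networks [4]. Ren, Wang and Lee [5] prove lower bounds for hierarchical staircases against constant-depth networks with regular activations and spectrally bounded weights. Their method approximates the network by a low-degree polynomial in the input. It does not apply at our budgets, which allow parities of full degree.

**Norm Bounds and Depth Separation.** Ardeshir, Hsu and Sanford [6] show that parity has norm $\Theta(d)$, and our upper bounds use their averaging construction. Exponential lower bounds at depth two with bounded weights go back to inner product mod 2 [7, 8]. See [9, 10] for recent separations.

The closest earlier result is due to Daniely [11]. He shows that a function $g(\langle x,x'\rangle)$ on a product of spheres is hard for two-layer networks in square loss unless $g$ is close to a low-degree polynomial. We borrow his plan of bounding each neuron's correlation with the high-degree part of the target. Our target needs different estimates. They give matching upper and lower exponents, identify the optimal predictor, and cover cross entropy.

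Plateaus indexed by polynomial degree are known for linearized networks [12]. Here all the weights are free, and already the first polynomial has degree $d$ in the input.

## 2 Boolean Spurious Features and Network Norm

We use the dataset of [1]. An input $x=(x_c,x_s,x_u)$ consists of $c$ core, $s$ spurious and $u$ irrelevant coordinates in $\{\pm1\}$. The features $f_c(x_c)$ and $f_s(x_s)$ are unbiased and $\pm1$-valued, and the label is $y=f_c(x_c)$. Relative to the uniform distribution, $\mathcal D_\lambda$ has density $2\lambda$ where the features agree and $2(1-\lambda)$ where they disagree. Expectations over $x$ without a subscript are uniform.

Let $\phi(t)=1/(1+e^{-t})$, $\ell(t)=-2\log\phi(t)$ and $L_\lambda(h)=\mathbb E_{\mathcal D_\lambda}\ell(yh(x))$. For $\frac12<\lambda<1$, put

$$\eta=1-\lambda,\qquad \gamma=\log(\lambda/\eta),\qquad g^*=\gamma f_s .$$

A predictor $g$ that reads only $x_s$ has loss

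$$L_\lambda(g)=\mathbb E\,\Lambda_\lambda(f_sg),\qquad \Lambda_\lambda(t)=\lambda\ell(t)+\eta\ell(-t)=\ell(t)+2\eta t. \tag{1}$$

This is minimized by $g^*$, the Bayes-optimal spurious predictor.

**Threshold Staircases.** All staircase degrees are odd. Define

$$z_j=x_1\cdots x_j,\qquad G_d=\frac{z_1+\dots+z_d}{\sqrt d},\qquad sc_d=\operatorname{sgn}(G_d).$$

The $z_j$ are independent uniform signs. Hence $G_d$ converges in distribution to a standard Gaussian $G$.

**Network Norm.** A network is $h(x)=\sum_i a_i\sigma(w_i^\top x+b_i)$, with $\sigma(t)=\max(t,0)$ and any finite width. Its norm is

$$\|h\|_{\rm net}=\min\sum_i|a_i|\sqrt{\|w_i\|_2^2+b_i^2},$$

where the minimum is over networks that agree with $h$ on the cube. By rescaling neurons, this equals the least value of $\frac12\|\theta\|_2^2$ over parameter vectors $\theta$ that represent $h$.

Each norm ball is the convex hull of a compact set in a finite-dimensional space. Every strictly convex loss below therefore has a unique minimizing function on the ball.

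**Why this norm?** It is the quantity that weight decay penalizes, and it also bounds training time from below. Under gradient flow on the cross entropy, for any data distribution, homogeneity gives

$$\frac{d}{dt}\,\tfrac12\|\theta\|_2^2=4\,\mathbb E_{\rm data}[yh\,\phi(-yh)]\le 4/e .$$

The norm thus grows at most linearly in time. It also stays polynomial under any optimizer that starts at polynomial parameter norm and takes polynomially many steps of polynomial length.

## 3 Main Findings

Call $\Lambda:\mathbb R\to[0,\infty)$ *admissible* if it is $C^\infty$, has $\Lambda''>0$, tends to infinity at both ends, and is $O(1+t^2)$. Examples are $(1-t)^2$ and $\Lambda_\lambda$. For a polynomial $p$, let

$$J(p)=\mathbb E\,\Lambda\big(\operatorname{sgn}(G)\,p(G)\big).$$

Let $p_k$ be the minimizer of $J$ among polynomials of degree at most $k$, and set $p_{-1}=0$. Appendix B.4 shows that it exists and is unique.

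**(R1) Polynomial norm buys only a fixed-degree polynomial.**

**Theorem 1.** *Fix an admissible $\Lambda$, an odd integer $k\ge-1$, and $\alpha$ with $\frac k2+1<\alpha<\frac k2+2$. As $d\to\infty$ through odd integers,*

$$\min_{\|h\|_{\rm net}\le d^\alpha}\mathbb E\,\Lambda(sc_d\cdot h)\longrightarrow J(p_k).$$

*Every sequence $h_d$ within this budget whose loss tends to $J(p_k)$ satisfies $h_d-p_k(G_d)\to0$ in probability.*

For the square loss, the limits are the tails of the Hermite expansion of the sign function:

| Range of $\alpha$ | $(\frac12,\frac32)$ | $(\frac32,\frac52)$ | $(\frac52,\frac72)$ | $(\frac72,\frac92)$ |
|---|---|---|---|---|
| Limiting error | $1$ | $1-\frac2\pi$ | $1-\frac7{3\pi}$ | $1-\frac{149}{60\pi}$ |

No polynomial equals $\gamma\operatorname{sgn}(t)$ almost everywhere. So under cross entropy, every polynomial budget leaves a spurious-only network with a positive limiting excess loss over $g^*$.

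Classification is cheap by comparison. The function $z_1+\dots+z_d$ has the sign of $sc_d$, margin at least $1$, and norm at most $13d^2$ (Appendix A.2).

**(R2) A homogeneous response costs exponential norm.** The next statement is not asymptotic.

**Theorem 2.** *Let $d$ and $k$ be odd, with $3\le k\le d/60$.*

*(a) If $\mathbb E(h-sc_d)^2\le\frac1{50\sqrt k}$, then $\|h\|_{\rm net}\ge\frac16k^{-3/4}\left(\frac d{22k}\right)^{k/8}$.*

*(b) Some $h$ has $\mathbb E(h-sc_d)^2\le\frac1{\sqrt k}$ and $\|h\|_{\rm net}\le13d\left(\frac{ed}k\right)^{k/2}$.*

Take $k$ proportional to $\epsilon^{-2}$ in each part. For a large absolute constant $C$ and $C/\sqrt d\le\epsilon\le1/C$, the logarithm of the least norm with error $\epsilon$ is then $\Theta(\epsilon^{-2}\log(d\epsilon^2))$.

Taking $k$ as large as allowed gives $\|sc_d\|_{\rm net}\ge2^{\Omega(d)}$. Thus a staircase subnetwork that satisfies Assumption 1 of [1] with a fixed nonzero margin has exponential norm. Gradient flow from an initialization of polynomial norm needs exponential time to produce it.

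**(R3) The slowdown follows a square-root law.** We repeat the calculation in Lemma 3 of [1], replacing $g^*$ by the best spurious subnetwork within the budget.

**Theorem 3.** *Fix $\frac12<\lambda<1$, an odd $k\ge1$, and $\frac k2+1<\alpha<\frac k2+2$. Let $f_s=sc_s$, and let $f_c$ be any unbiased feature. Let $g$ minimize $L_\lambda$ among networks on $x_s$ of norm at most $s^\alpha$. If a subnetwork $h_c(x_c;\theta)$ is identically zero at $\theta$, then*

$$\nabla_\theta L_\lambda(g+h_c)=R_s\,\nabla_\theta L_{1/2}(h_c)$$

*for a scalar $R_s$. As $s\to\infty$ through odd integers, $R_s$ and $L_\lambda(g)$ converge, and*

$$\kappa_k\sqrt{1-\lambda}\ \le\ \lim R_s\ \le\ \lim L_\lambda(g)\ \le\ 3\sqrt{1-\lambda},$$

*where $\kappa_k>0$ depends only on $k$.*

A strong staircase shortcut therefore suppresses the core gradient quadratically less than a parity shortcut does.

This is an effect of depth. With $Z=z_1+\dots+z_s$, we have $sc_s=\sigma(Z+1)-\sigma(Z-1)-1$. Each $z_j$ is computed by $j+1$ ReLUs with polynomial weights [13, Theorem 1]. So a three-layer network of polynomial size represents $g^*$, and its factor is $4\lambda(1-\lambda)$.

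**(R4) A completed spurious phase needs a superpolynomial complexity gap.** Let $h_B$ minimize $L_\lambda$ among networks on *all* coordinates with norm at most $B$. Every global minimizer of the weight-decayed population loss, at unrestricted width, is one of the $h_B$.

**Theorem 4.** *Fix $\frac12<\lambda<1$. Let $f_s=sc_s$ and $f_c=sc_c$, with odd $s\to\infty$, odd $c=c(s)\ge s$, and any number of irrelevant coordinates. Then*

$$\inf_{B\ge0}\mathbb E|h_B-g^*|\to0\quad\Longleftrightarrow\quad\frac{\log c}{\log s}\to\infty .$$

*If the features are instead parities of degrees $s$ and $c$, the infimum tends to zero whenever $c/s\to\infty$.*

This is a counterpart, along the regularization path, of the experimental finding in [1] that the phases separate for parities and overlap for staircases.

## 4 Theoretical Explanation

**Setup and Notations.** For $S\subseteq[d]$, let $\chi_S(x)=\prod_{i\in S}x_i$ and $\widehat h(S)=\mathbb E[h\chi_S]$. A product $z_T=\prod_{j\in T}z_j$ equals $\chi_{S(T)}(x)$, where

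$$S(T)=\{i:\ |T\cap[i,d]|\text{ is odd}\}.$$

Extend the indicator of $S(T)$ by zero beyond $d$. It changes value between $i$ and $i+1$ exactly when $i\in T$. So $S(T)$ is a union of intervals with boundary set $T$, and $|T|\le2|S(T)|$.

Define the orthonormal functions $H_j$ and their coefficients by

$$H_j=\binom dj^{-1/2}\sum_{|T|=j}z_T,\qquad \beta_j(h)=\mathbb E[hH_j].$$

We prove every lower bound for the smaller cost $\|h\|_\circ=\inf\sum_i|a_i|\|w_i\|_2$, which ignores biases. Averaging $h$ over some coordinates does not increase this cost, because fixing a coordinate only moves it into the biases.

**Outline.** Level $j$ of the threshold staircase consists of about $d^j$ parities, each with coefficient about $d^{-j/2}$. Building them separately, at cost $O(d)$ each, takes norm $O(d^{j/2+1})$. We show that sharing neurons cannot improve this exponent. We then control all higher levels and pass to the Gaussian limit. Full proofs are in Appendix B.

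**A Neuron Serves Few Interval Parities.** Call $T=\{t_1<\dots<t_j\}$ *$N$-spaced* if $t_i-t_{i-1}\ge N$ for all $i$, where $t_0=0$.

**Lemma 1.** *For each $j\ge1$ there is $C_j$ such that, for $d\ge2$ and every integer $N\ge4j\log_2d$,*

$$\sum_{|T|=j,\ T\ N\text{-spaced}}|\widehat h(S(T))|\le C_j\,\frac{\sqrt d}{N^{3/2}}\,\|h\|_\circ .$$

A neuron is a superposition of waves $e^{\mathrm i v^\top x}$. The Fourier coefficients of each wave decay geometrically with Hamming distance from a single set. Few unions of long intervals lie near that set.

**High Levels Are Exponentially Costly.** Short intervals cannot be ignored when $j$ grows with $d$. We count them with a transfer matrix, as in the one-dimensional Ising model.

**Lemma 2.** *For $3\le j\le d/4$, we have $|\beta_j(h)|\le(4ej/d)^{j/8}\|h\|_\circ$.*

**Only a Polynomial Survives.** A bound on the cross entropy controls only the first moment of the output. The limit statement must therefore work under that weak assumption.

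**Lemma 3.** *Let $m\ge0$ be an integer and $0<\alpha<(m+3)/2$. Suppose that $\|h_d\|_\circ\le d^\alpha$ and that $\mathbb E|h_d|$ is bounded, along a sequence $d\to\infty$. Then there are a subsequence and a real polynomial $p$ of degree at most $m$ such that*

$$\mathbb E[h_d\,\psi(G_d)]\to\mathbb E[p(G)\psi(G)]\qquad\text{for all }\psi\in C_c^\infty(\mathbb R).$$

## 5 Conclusion

Thresholding a staircase leaves it cheap to classify and makes it exponentially expensive to represent with two layers. At polynomial norm and growing degree, the parity theory of [1] therefore does not carry over. The Bayes-optimal spurious predictor is replaced by a polynomial, and the slowdown $4\lambda(1-\lambda)$ is replaced by a square-root law.

Our constants do not give useful bounds at the small degrees used in the experiments of [1]. We bound norm, so small networks with enormous weights are not excluded. Theorem 4 concerns logits, and it does not rule out a model whose sign identifies the minority group. Whether SGD visits the plateaus of Theorem 1 remains open.

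# Appendix

## A Background

### A.1 Facts from Boolean Function Analysis

We use the following results from [14, Chapters 2, 5 and 9].

**Majority.** For odd $j$, put $\omega_j=\frac2{\pi j}\binom{j-1}{(j-1)/2}2^{1-j}$. These numbers sum to $1$ and satisfy $0.45j^{-3/2}\le\omega_j\le j^{-3/2}$. For odd $d\ge j$, the Fourier weight of $\mathsf{Maj}_d$ at level $j$ is at least $\omega_j$. Its even levels vanish.

Since $sc_d(x)=\mathsf{Maj}_d(z)$ is symmetric in $z$, we have $sc_d=\sum_j\beta_j(sc_d)H_j$. For odd $j,k\le d$ this gives

$$\beta_j(sc_d)^2\ge0.45j^{-3/2},\qquad \sum_{j>k}\beta_j(sc_d)^2\le\sum_{j>k,\ j\text{ odd}}\omega_j\le k^{-1/2}. \tag{2}$$

Each coordinate of $\mathsf{Maj}_d$ has influence $\sum_{T\ni i}\widehat{\mathsf{Maj}}_d(T)^2\le d^{-1/2}$.

**Hypercontractivity.** If $Q$ has degree at most $j$ in independent uniform signs, then $\|Q\|_q\le(q-1)^{j/2}\|Q\|_2$ for all $q\ge2$.

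### A.2 Properties of the Network Norm

**Parities are cheap.** We follow the averaging construction of [6]. Let $\chi$ be a parity on $m\ge1$ coordinates, and let $r=m\bmod2$. On even integers, the function

$$\tau(t)=\tfrac12[\sigma(t+2)-2\sigma(t)+\sigma(t-2)]$$

is the indicator of $0$. For uniform $\varepsilon\in\{\pm1\}^m$, the event $\varepsilon^\top x=r$ has probability $\pi_m=\binom m{\lfloor m/2\rfloor}2^{-m}\ge1/(2\sqrt m)$. On this event, $\chi(\varepsilon)\chi(x)=(-1)^{\lfloor m/2\rfloor}$. Hence

$$\chi(x)=(-1)^{\lfloor m/2\rfloor}\pi_m^{-1}\,\mathbb E_\varepsilon[\chi(\varepsilon)\,\tau(\varepsilon^\top x-r)].$$

Each copy of $\tau$ costs at most $2\sqrt{m+9}$. A constant $a$ costs at most $|a|$. Expanding $G_d^j$ into $d^j$ monomials, we obtain

$$\|\chi\|_{\rm net}\le13m,\qquad \|G_d^j\|_{\rm net}\le13d^{j/2+1}. \tag{3}$$

**Total influence.** The discrete derivative of $\sigma(w^\top x+b)$ in coordinate $i$ is at most $|w_i|$ in absolute value. The Fourier formula for total influence and the triangle inequality give

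$$\operatorname{Var}(h)\le\sum_S|S|\,\widehat h(S)^2\le\|h\|_\circ^2 . \tag{4}$$

### A.3 Fourier Coefficients of a Neuron

For a real vector $v$, put

$$P_S(v)=\prod_{i\in S}|\sin v_i|\prod_{i\notin S}|\cos v_i| .$$

This is the modulus of the coefficient of $\chi_S$ in $e^{\mathrm i v^\top x}=\prod_i(\cos v_i+\mathrm i x_i\sin v_i)$.

The integral representation of the absolute value, familiar from [15], gives

$$\sigma(a)=\frac a2+\frac1\pi\int_0^\infty\frac{1-\cos at}{t^2}\,dt .$$

So for a neuron $\nu(x)=\sigma(w^\top x+b)$ and $|S|\ge2$,

$$|\widehat\nu(S)|\le\frac1\pi\int_0^\infty P_S(tw)\,\frac{dt}{t^2}. \tag{5}$$

For $m\ge2$, the identity $\sum_{a\in\mathbb Z}(t+a\pi)^{-2}=\sin^{-2}t$ yields

$$\int_0^\infty\frac{|\sin t|^m}{t^2}\,dt=\int_0^{\pi/2}\cos^{m-2}t\,dt\le\frac3{\sqrt m}.$$

The last step is immediate for $m=2$, and it follows from $\cos t\le e^{-t^2/2}$ for $m\ge3$. By the AM–GM inequality, any set $I$ of $m\ge2$ coordinates therefore satisfies

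$$\frac1\pi\int_0^\infty\prod_{i\in I}|\sin tw_i|\,\frac{dt}{t^2}\le m^{-3/2}\sum_{i\in I}|w_i| . \tag{6}$$

## B Theory

### B.1 Proof of Lemma 1

By the triangle inequality, it suffices to treat one neuron $\nu$ and to bound the sum in terms of $\|w\|_2$. Let $\mathcal F$ be the family of $N$-spaced sets of size $j$.

**Nearby sets have nearby boundaries.** Let $T,T'\in\mathcal F$ and $|S(T)\triangle S(T')|\le r<N$, with $r$ an integer. We claim that every $t\in T'$ is within distance $r$ of $T$.

Suppose not. Then the indicator of $S(T)$ is constant on $[t-r,t+r+1]$, and $t-r\ge1$ by spacing. Also by spacing, the indicator of $S(T')$ takes one value on $[t-r,t]$ and the other on $[t+1,t+r+1]$. The two indicators then differ in at least $r+1$ positions, a contradiction.

**One wave has bounded total mass.** Fix $v$, and let $A=\{i:|\sin v_i|>|\cos v_i|\}$. Each $i\in S\triangle A$ contributes a factor of at most $2^{-1/2}$ to $P_S(v)$. Thus

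$$P_S(v)\le2^{-|S\triangle A|/2}.$$

Let $a$ be an integer with $0\le2a<N$. Any two sets within distance $a$ of $A$ are within distance $2a$ of each other. By the claim, at most $(j(4a+1))^j$ members $T\in\mathcal F$ have $|S(T)\triangle A|\le a$. Members with $|S(T)\triangle A|\ge N/2$ contribute at most $d^j2^{-N/4}\le1$ in total. Hence, for every $v$,

$$\sum_{T\in\mathcal F}P_{S(T)}(v)\le1+\sum_{a\ge0}(j(4a+1))^j2^{-a/2}=:K_j . \tag{7}$$

**Integrating over waves.** Let $m=\lfloor N/2\rfloor\ge2$. Split $[d]$ into consecutive blocks of length $m$, discarding any remainder. Each $S(T)$ with $T\in\mathcal F$ contains $(t_{j-1},t_j]$, so it contains a whole block.

If $S$ contains a block $I$, then $P_S(v)=P_S(v')\prod_{i\in I}|\sin v_i|$, where $v'$ equals $\pi/2$ on $I$ and equals $v$ elsewhere. Applying (7) to $v'$ for each block gives

$$\sum_{T\in\mathcal F}P_{S(T)}(v)\le K_j\sum_I\prod_{i\in I}|\sin v_i| .$$

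By (5) and (6),

$$\sum_{T\in\mathcal F}|\widehat\nu(S(T))|\le K_jm^{-3/2}\|w\|_1 .$$

The lemma follows from $m\ge N/3$ and $\|w\|_1\le\sqrt d\,\|w\|_2$. ∎

### B.2 Proof of Lemma 2

Again it suffices to treat one neuron.

**The generating function.** For $0<r\le\frac12$, set

$$M=\begin{pmatrix}1&r\\r&1\end{pmatrix},\qquad D_i=\operatorname{diag}(|\cos v_i|,|\sin v_i|),\qquad A_i=M^{1/2}D_iM^{1/2}.$$

Sum over the indicator sequence of $S(T)$, which is zero at position $d+1$. With $\mathbf 1=(1,1)^\top$ and $e_0=(1,0)^\top$, this gives

$$\sum_Tr^{|T|}P_{S(T)}(v)=\mathbf 1^\top D_1M\cdots D_dMe_0=(M^{-1/2}\mathbf 1)^\top A_1\cdots A_d\,(M^{1/2}e_0).$$

The two outer vectors have lengths at most $\sqrt2$ and $1$.

Let $\mu_1\ge\mu_2\ge0$ be the eigenvalues of the positive semidefinite matrix $A_i$, and let $a=|\sin v_i\cos v_i|$. The trace of $A_i^2$ and the determinant of $A_i$ are

$$\mu_1^2+\mu_2^2=1+2r^2a,\qquad \mu_1\mu_2=(1-r^2)a .$$

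With $\rho=r^2/(1-r^2)$, it follows that

$$1=\mu_1^2+\mu_2^2-2\rho\mu_1\mu_2\ge(1-\rho^2)\mu_1^2 .$$

Therefore $\mu_1^2\le1+\frac{r^4}{1-2r^2}\le1+2r^4$, and the generating function is at most $\sqrt2\,e^{dr^4}$.

**One level.** Choose $r^4=j/(4d)$, which is allowed because $j\le d/4$. Using $\binom dj\ge(d/j)^j$, we get

$$F(t):=\binom dj^{-1/2}\sum_{|T|=j}P_{S(T)}(tw)\le\sqrt2\,(4ej/d)^{j/4}=:K .$$

We need a second bound for small $t$. The number $P_S(v)^2$ is the probability of $S$ when each $i$ is included independently with probability $\sin^2v_i$. Since $j\ge3$, every $S(T)$ in the sum has at least two elements. Cauchy–Schwarz and a union bound give

$$F(t)^2\le\sum_{i<i'}\sin^2(tw_i)\sin^2(tw_{i'})\le t^4\|w\|_2^4 .$$

Combining the two bounds with (5),

$$|\beta_j(\nu)|\le\frac1\pi\int_0^\infty\min\{\|w\|_2^2,\,K/t^2\}\,dt=\frac2\pi\sqrt K\,\|w\|_2\le(4ej/d)^{j/8}\|w\|_2 .\qquad∎$$

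### B.3 Proof of Lemma 3

By (4) and the bound on $\mathbb E|h_d|$, we have $\|h_d\|_2=O(d^\alpha)$.

**Each fixed level above $m$ vanishes.** Fix $j>m$, so that $\alpha<\frac j2+1$. Choose $\delta\in(0,1)$ with $\alpha<\frac j2+1-\frac{3\delta}2$, and let $N=\lceil d^{1-\delta}\rceil$. Write $H_j=H_j'+Q$, where $H_j'$ contains the terms indexed by $N$-spaced sets. Lemma 1 gives

$$|\mathbb E[h_dH_j']|=O(d^{\alpha-j/2-1+3\delta/2})\to0 .$$

At most $jNd^{j-1}$ sets of size $j$ are not $N$-spaced, so $\|Q\|_2=O(d^{-\delta/2})$. Apply Hölder's inequality, interpolation between $L^1$ and $L^2$, and hypercontractivity in the variables $z$. For every fixed $q\ge2$,

$$|\mathbb E[h_dQ]|\le\|h_d\|_1^{1-2/q}\|h_d\|_2^{2/q}(q-1)^{j/2}\|Q\|_2=O(d^{2\alpha/q-\delta/2}).$$

This tends to zero when $q>4\alpha/\delta$. Hence $\beta_j(h_d)\to0$.

**The levels above $m$ vanish together.** For $\xi\in\mathbb R$, expanding the product over the $z_i$ gives $e^{\mathrm i\xi G_d}=\sum_je_{j,d}(\xi)H_j$, where

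$$e_{j,d}(\xi)=\binom dj^{1/2}\Big(\mathrm i\sin\frac\xi{\sqrt d}\Big)^j\Big(\cos\frac\xi{\sqrt d}\Big)^{d-j}.$$

We have $|e_{j,d}(\xi)|\le|\xi|^j/\sqrt{j!}$, which is summable in $j$. For fixed $j$, we also have $e_{j,d}(\xi)\to e^{-\xi^2/2}(\mathrm i\xi)^j/\sqrt{j!}$.

Fix $\xi$ and an integer $K>\max\{16\alpha,m,3\}$. Consider three ranges of $j$.

- For $m<j\le K$, we have just shown that $\beta_j(h_d)\to0$.
- For $K<j\le\sqrt d/(4e)$, Lemma 2 gives $|\beta_j(h_d)|\le d^{\alpha-K/16}\to0$, uniformly in $j$.
- For $j>\sqrt d/(4e)$, we have $|\beta_j(h_d)|\le\|h_d\|_2=O(d^\alpha)$. The sum of $|\xi|^j/\sqrt{j!}$ over this range decays faster than any power of $d$.

Therefore

$$\Phi_d(\xi):=\mathbb E[h_de^{\mathrm i\xi G_d}]=\sum_{j\le m}\beta_j(h_d)\,e_{j,d}(\xi)+o(1). \tag{8}$$

**The limit.** The functions $\Phi_d$ are uniformly bounded, since $|\Phi_d|\le\mathbb E|h_d|$. Evaluate (8) at $\xi=0,1,\dots,m$. The coefficient matrix converges to a Vandermonde matrix with rescaled rows and columns, which is invertible. So the numbers $\beta_j(h_d)$ with $j\le m$ are bounded, and along a subsequence they converge to real limits $\beta_j^*$.

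Put $p=\sum_{j\le m}\beta_j^*\,\mathrm{He}_j/\sqrt{j!}$, where $\mathrm{He}_j$ is the probabilists' Hermite polynomial. Since $\mathbb E[\mathrm{He}_j(G)e^{\mathrm i\xi G}]=(\mathrm i\xi)^je^{-\xi^2/2}$, equation (8) gives $\Phi_d(\xi)\to\mathbb E[p(G)e^{\mathrm i\xi G}]$ for every $\xi$.

Any $\psi\in C_c^\infty(\mathbb R)$ has the form $\psi(t)=\int\tilde\psi(\xi)e^{\mathrm i\xi t}\,d\xi$ with $\tilde\psi$ integrable. Dominated convergence completes the proof. ∎

### B.4 Proof of Theorem 1

**The Gaussian problem.** An admissible loss satisfies $\Lambda(t)\ge a|t|-b$ for some $a,b>0$. So $J$ is continuous, coercive and strictly convex on the polynomials of degree at most any given bound, and it has a unique minimizer there.

The map $p(t)\mapsto-p(-t)$ preserves $J$, so that minimizer is odd. Because $k$ is odd, $p_k$ is also the unique minimizer among polynomials of degree at most $k+1$.

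**Upper bound.** By (3), $\|p_k(G_d)\|_{\rm net}=O(d^{k/2+1})$, which is at most $d^\alpha$ for large $d$. The loss of $p_k(G_d)$ tends to $J(p_k)$ by the central limit theorem. Uniform integrability holds because every moment of $G_d$ is bounded in $d$.

**Lower bound.** Let $\|h_d\|_\circ\le d^\alpha$, and suppose that the losses tend to a finite value $J^*$ along a subsequence. Then $\mathbb E|h_d|$ is bounded on it. Lemma 3 with $m=k+1$ provides a further subsequence and a polynomial $p$ of degree at most $k+1$.

Put $\mu(t)=\operatorname{sgn}(t)p(t)$ and

$$\Delta_d=\Lambda(sc_d\,h_d)-\Lambda(\mu(G_d))-\Lambda'(\mu(G_d))\,sc_d\cdot\big(h_d-p(G_d)\big).$$

Convexity gives $\Delta_d\ge0$.

Call $\zeta\in C_c^\infty(\mathbb R\setminus\{0\})$ with $0\le\zeta\le1$ a *cutoff*. For a cutoff $\zeta$, the function $\psi=\zeta\cdot\Lambda'(\mu)\cdot\operatorname{sgn}$ lies in $C_c^\infty(\mathbb R)$. Since $\Lambda\ge0$,

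$$\mathbb E\Lambda(sc_d\,h_d)\ge\mathbb E[\zeta(G_d)\Lambda(\mu(G_d))]+\mathbb E[\psi(G_d)(h_d-p(G_d))]+\mathbb E[\zeta(G_d)\Delta_d].$$

The first term on the right tends to $\mathbb E[\zeta(G)\Lambda(\mu(G))]$. The second tends to zero by Lemma 3 and the central limit theorem.

Now fix a cutoff $\zeta_0$, and let cutoffs $\zeta\ge\zeta_0$ increase to $1$ on $\mathbb R\setminus\{0\}$. We obtain

$$J^*\ge J(p)+\limsup_d\mathbb E[\zeta_0(G_d)\Delta_d]\ge J(p_k). \tag{9}$$

This proves the lower bound, and it does so for the smaller cost $\|\cdot\|_\circ$.

**Convergence of near-minimizers.** If $J^*=J(p_k)$, then (9) forces $p=p_k$ and $\mathbb E[\zeta_0(G_d)\Delta_d]\to0$ for every cutoff $\zeta_0$.

Fix $\epsilon>0$. The function $\mu$ is bounded on the support of $\zeta_0$. By strict convexity, $\Delta_d$ is bounded below by a positive constant whenever $G_d$ lies in that support and $|h_d-p_k(G_d)|\ge\epsilon$. We may take $\zeta_0=1$ on two intervals whose Gaussian measure is arbitrarily close to $1$.

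Hence $h_d-p_k(G_d)\to0$ in probability along the subsequence. Every subsequence has a further subsequence of this kind, so the whole sequence converges. ∎

### B.5 Proof of Theorem 2

(a) Suppose that $\|h\|_\circ<\frac16k^{-3/4}\big(d/(22k)\big)^{k/8}$. For odd $j\in[k,2k]$ we have $3\le j\le d/4$ and $4ej/d\le22k/d<1$. Lemma 2 and (2) give

$$|\beta_j(h)|<\tfrac16k^{-3/4},\qquad |\beta_j(sc_d)|\ge\sqrt{0.45}\,(2k)^{-3/4}>0.39\,k^{-3/4}.$$

There are $(k+1)/2$ such values of $j$, and at each of them the coefficients differ by more than $\frac15k^{-3/4}$. Bessel's inequality yields

$$\mathbb E(h-sc_d)^2>\frac k2\cdot\frac{k^{-3/2}}{25}=\frac1{50\sqrt k}.$$

(b) Take $h=\sum_{|T|\le k}\widehat{\mathsf{Maj}}_d(T)\,z_T$. Its error is at most $k^{-1/2}$ by (2). It has at most $(ed/k)^k$ terms, so Cauchy–Schwarz bounds the sum of its absolute coefficients by $(ed/k)^{k/2}$. Each $z_T$ costs at most $13d$ by (3). ∎

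### B.6 Proof of Theorem 3

**The gradient.** Let $x_s'$ be $x_s$ with its first coordinate flipped. Then $f_s(x_s')=-f_s(x_s)$. The map $g(x_s)\mapsto-g(x_s')$ preserves both the loss and the norm, so uniqueness gives $g(x_s')=-g(x_s)$.

The flip also exchanges the conditional laws of $x_s$ given $y=1$ and $y=-1$. Consequently $2\,\mathbb E_{\mathcal D_\lambda}[\phi(-yg)\mid x_c]$ does not depend on $x_c$, and it equals

$$R_s=2\,\mathbb E[\lambda\phi(-f_sg)+\eta\phi(f_sg)].$$

Since $\ell'(t)=-2\phi(-t)$ and $x_c$ is uniform under $\mathcal D_\lambda$,

$$\nabla_\theta L_\lambda(g+h_c)=-R_s\,\mathbb E[f_c\nabla_\theta h_c]=R_s\,\nabla_\theta L_{1/2}(h_c).$$

Any fixed convention for $\sigma'(0)$ may be used here.

Apply Theorem 1 to $\Lambda_\lambda$, and write $\mu(t)=\operatorname{sgn}(t)p_k(t)$. Then $L_\lambda(g)\to J(p_k)$. As $\phi$ is bounded and Lipschitz, also

$$R_s\to R:=2\,\mathbb E[\lambda\phi(-\mu(G))+\eta\phi(\mu(G))].$$

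**Upper bound.** The inequality $2\phi(-t)\le\ell(t)$ gives $R\le J(p_k)$. Compare $p_k$ with the linear polynomial $t/\sqrt\eta$. The density of $|G|$ is at most $\sqrt{2/\pi}$, and $\int_0^\infty\log(1+e^{-t})\,dt=\pi^2/12$. By (1),

$$J(p_k)\le\mathbb E\,\ell(|G|/\sqrt\eta)+2\sqrt\eta\,\mathbb E|G|\le2\sqrt{\frac2\pi}\Big(\frac{\pi^2}{12}+1\Big)\sqrt\eta\le3\sqrt\eta .$$

**Lower bound.** Since $\Lambda_\lambda(t)\ge2\eta|t|$, the last display gives $\mathbb E|p_k(G)|\le3/(2\sqrt\eta)$.

The polynomials of degree at most $k$ form a finite-dimensional space. So there is $A_k\ge1$ such that $\max_{[-1,1]}|p'|\le A_k\,\mathbb E|p(G)|$ for all of them.

Because $p_k$ is odd, $p_k(0)=0$. Hence $|p_k(t)|\le1$ whenever $|t|\le2\sqrt\eta/(3A_k)$. It follows that

$$R\ge2\phi(-1)\,\mathbb P\Big(|G|\le\frac{2\sqrt\eta}{3A_k}\Big)\ge\kappa_k\sqrt\eta .\qquad∎$$

### B.7 Proof of Theorem 4

The loss $\ell$ is $2$-Lipschitz, and $\mathcal D_\lambda$ has density at most $2$. Thus

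$$|L_\lambda(h)-L_\lambda(h')|\le4\,\mathbb E|h-h'| . \tag{10}$$

**A polynomial gap is not enough.** Suppose that $c\le s^A$ along a subsequence, for a constant $A$. We bound $\mathbb E|h_B-g^*|$ from below on this subsequence, uniformly in $B$.

First let $B\le c^3$, and put $\bar h=\mathbb E[h_B\mid x_s]/\gamma$. Then $\|\bar h\|_\circ\le s^{3A}/\gamma$. The loss $\Lambda(t)=\sqrt{1+(t-1)^2}-1$ is admissible and is at most $|t-1|$. By Jensen's inequality,

$$\mathbb E|h_B-g^*|\ge\gamma\,\mathbb E|\bar h-f_s|\ge\gamma\,\mathbb E\Lambda(f_s\bar h).$$

Choose an odd $k$ with $\frac k2+1>3A$. By (9), the right side is at least $\gamma J(p_k)-o(1)$, uniformly in $B\le c^3$. Also $J(p_k)>0$, since no polynomial equals the sign function almost everywhere.

Now let $B\ge c^3$. By (3), the function $\frac c{13}(z_1+\dots+z_c)$ of the core coordinates is within the budget. Its margin is at least $c/13$, so $L_\lambda(h_B)\le2e^{-c/13}$. Meanwhile $L_\lambda(g^*)$ is a positive constant. By (10), $\mathbb E|h_B-g^*|\ge L_\lambda(g^*)/4-o(1)$.

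**A criterion for approaching $g^*$.** Expand the loss around $g^*$. The density of $\mathcal D_\lambda$ times $\ell'(yg^*)$ equals $-4\lambda\eta$, both where the features agree and where they disagree. Since $\mathbb E[f_cg^*]=0$,

$$L_\lambda(h)=L_\lambda(g^*)-4\lambda\eta\,\mathbb E[f_ch]+\mathbb E_{\mathcal D_\lambda}\Delta,$$

where $\Delta=\ell(yh)-\ell(yg^*)-\ell'(yg^*)\,y(h-g^*)$.

We have $yg^*=\pm\gamma$ and $\ell''>0$. So $\Delta\ge a_\lambda\min\{|h-g^*|,|h-g^*|^2\}$ for some $a_\lambda>0$. The density of $\mathcal D_\lambda$ is at least $2\eta$. Hence $\mathbb E|h_B-g^*|\to0$ provided that

$$L_\lambda(h_B)\le L_\lambda(g^*)+o(1)\qquad\text{and}\qquad\mathbb E[f_ch_B]\to0 . \tag{11}$$

**A superpolynomial gap is enough.** Suppose that $\log c/\log s\to\infty$, and take $B=c^{1/10}$.

For each fixed odd $k\ge3$, $\gamma$ times the network of Theorem 2(b) on $x_s$ is eventually within the budget. By (10), its loss is at most $L_\lambda(g^*)+4\gamma k^{-1/4}$. Letting $k$ grow gives the first condition in (11).

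For the second condition, Cauchy–Schwarz and (4) give

$$|\mathbb E[f_ch_B]|\le B\Big(\sum_{|T|\text{ odd}}\frac{\widehat{\mathsf{Maj}}_c(T)^2}{|S(T)|}\Big)^{1/2}.$$

When $|T|$ is odd, $S(T)$ contains $[1,\min T]$. So the sets with $\min T>c^{1/4}$ contribute at most $c^{-1/4}$ to the sum. By the influence bound in Appendix A.1, the other sets contribute at most $c^{1/4}\cdot c^{-1/2}$. Thus $|\mathbb E[f_ch_B]|\le\sqrt2\,c^{1/10-1/8}\to0$.

**Parities.** Suppose that the features are parities with $c/s\to\infty$, and take $B=\sqrt{cs}$. By (3), $g^*$ itself is eventually within the budget. Applying (5) and (6) with $I$ the set of core coordinates gives $|\mathbb E[f_ch_B]|\le B/c\to0$. Both conditions in (11) hold. ∎
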